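\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}

\title{Optimal oracle inequalities for pointwise density estimation under local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the oracle inequalities of Schluttenhofer and Johannes for locally private density estimation at a point, choosing among $|\mathcal H|$ tuning parameters multiplies the variance by $|\mathcal H|^2\log n$. We determine which factors can take its place. For non-interactive mechanisms we give a formula, valid up to universal constants at every sample size, for the best constant in the oracle inequality with a given kernel or basis and a given penalty. For kernels with mild regularity at the origin, the factor $\log(2/h)$ suffices for all bandwidths $h\in(0,1]$ at once. For integrable kernels it is optimal even with sequential interaction. Projection estimators behave differently. A factor $\lambda_j$ at dimension $2^j$ is attainable for all bases in their class if and only if $\sum_j j/\lambda_j<\infty$. With sequential interaction the condition becomes $\sum_j1/\lambda_j<\infty$.
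\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be independent with an unknown density $f$. The aim is to estimate $f(t)$ at a given point $t$ when each $X_i$ is seen only through an $\alpha$-differentially private view, $\alpha\in(0,1]$. Schluttenhofer and Johannes \cite[Theorem 3.4]{SJ} select the bandwidth of a privatised kernel estimator from a finite set $\mathcal H$ and prove
\begin{equation}\label{eq:SJ}
\E|\hat f_{\hat h}(t)-f(t)|^2\le16\min_{h\in\mathcal H}\{\bias^2(h)+V(h)\}+\frac{C}{n\alpha^2},
\qquad\text{where } V(h)\gtrsim\frac{|\mathcal H|^2\log n}{n\alpha^2h^2}.
\end{equation}
Their Theorem 4.5 is the same bound for projection estimators of dimension $d=1/h$. A single privatised estimator has variance of order $1/(n\alpha^2h^2)$, so selection costs the factor $|\mathcal H|^2\log n$. We lower this factor as far as possible. Write $\lambda_j$ for the factor paid at $h=2^{-j}$.

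Section \ref{sec:review} fixes the setting and discusses earlier work. In Section \ref{sec:general} we characterise the oracle inequalities that a non-interactive mechanism can achieve (Theorem \ref{thm:main}). This covers every kernel, basis and penalty, and also convex shape constraints. In Section \ref{sec:kde} we treat kernels with mild regularity at the origin and construct a non-interactive estimator $T$ with
\begin{equation}\label{eq:new}
\E|T-f(t)|^2\le C\inf_{0<h\le1}\Big\{\bias^2(h)+\frac{\log(2/h)}{n\alpha^2h^2}\Big\}.
\end{equation}
Thus $\lambda_j=j$ is attainable, and we prove a matching lower bound. In Section \ref{sec:pde} we turn to the full class of bases considered in \cite{SJ}. There the necessary and sufficient condition is $\sum_j j/\lambda_j<\infty$ without interaction and $\sum_j1/\lambda_j<\infty$ with sequential interaction. Consequently the adaptive rate for the worst basis carries $\log^2(n\alpha^2)$ in the first case and $\log(n\alpha^2)$ in the second. The appendix contains three standard tools. Numerical constants are not optimised.

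\section{Review on oracle inequalities and local differential privacy}\label{sec:review}

\paragraph{Kernel and projection estimators.}
Densities are everywhere defined functions on $\mathcal X=\R$ or $\mathcal X=[0,1]$, and $\|\cdot\|_\infty$ is the supremum norm. For kernel density estimation (KDE), let $K$ be bounded and square-integrable with integral one, and put
\[
g_h(x)=\frac1hK\Big(\frac{x-t}h\Big),\qquad \bias(h)=\sup_{0<\eta\le h}\Big|\int g_\eta f-f(t)\Big|.
\]
For projection density estimation (PDE), let $(\varphi_l)_{l\ge1}$ be an orthonormal system in $L^2([0,1])$ with
\begin{equation}\label{eq:basis}
\Big\|\sum_{l\le d}\varphi_l^2\Big\|_\infty\le\phi_od\quad\text{for all }d,
\end{equation}
and put $g_d=\sum_{l\le d}\varphi_l(t)\varphi_l$ and $\bias(d)=\sup_{D\ge d}|\int g_Df-f(t)|$. These are the assumptions and bias terms of \cite{SJ}.

For $j\ge1$ we write $G_j$ for the function $g$, and $B_j(f)$ for the bias, at $h=2^{-j}$ or $d=2^j$. In both cases $B_j(f)$ is convex in $f$ and non-increasing in $j$, and
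\begin{equation}\label{eq:G}
\Big|\int G_jf-f(t)\Big|\le B_j(f),\qquad\|G_j\|_\infty\le\kappa2^j,
\end{equation}
with $\kappa=1\vee\|K\|_\infty$ or $\kappa=1\vee\phi_o$.

\paragraph{Local differential privacy.}
A \emph{sequential} mechanism draws the view $Z_i$ from a Markov kernel $Q_i(\cdot\mid X_i,Z_{<i})$ with standard Borel output space, where $Z_{<i}=(Z_1,\dots,Z_{i-1})$ and
\[
Q_i(\cdot\mid x,z)\le e^\alpha Q_i(\cdot\mid x',z)\qquad\text{for all }x,x',z.
\]
It is \emph{non-interactive} if no $Q_i$ depends on $z$. We write $\P_f$ for the law of the views, and $\mathcal R(T,f)=(\E_f|T-f(t)|^2)^{1/2}$ for the error of an estimator $T$ based on them. Throughout,
\[
N=n\alpha^2,\qquad\tau=\tanh(\alpha/2)\in[0.46\,\alpha,\alpha/2].
\]
To \emph{query} holder $i$ on a function $u:\mathcal X\to[-1,1]$ means that the holder releases a random sign with conditional mean $\tau u(X_i)$. This is randomised response. It is $\alpha$-private because $(1+\tau)/(1-\tau)=e^\alpha$.

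\paragraph{Attainable penalties.}
A \emph{weight} is a positive sequence $\lambda=(\lambda_j)_{j\ge1}$ with $\lambda_j\le\lambda_{j+1}\le16\lambda_j$. Set
\[
s_j=2^j\sqrt{\lambda_j/N},\qquad\rho_\lambda(f)=\min_{j\ge1}\max\{B_j(f),s_j\},
\]
so that $2\le s_{j+1}/s_j\le8$. The oracle inequality with weight $\lambda$ and constant $A>0$ reads
\begin{equation}\label{eq:OI}
\mathcal R(T,f)\le A\rho_\lambda(f)\qquad\text{for all densities }f.
\end{equation}
It has the form \eqref{eq:SJ}, since with $j(h)=\lfloor\log_2(2/h)\rfloor$ we have
\begin{equation}\label{eq:cont}
\rho_\lambda^2(f)\le\bias^2(h)+\frac{4\lambda_{j(h)}}{Nh^2}\qquad\text{for all }h\in(0,1],
\end{equation}
and likewise with $d$ in place of $1/h$. If $\rho_\lambda(f)<\infty$, let $m=m(f)$ be the smallest index with $B_m(f)\le s_m$. For $j<m$ we have $B_j(f)>s_{m-1}\ge s_m/8$. Hence
\begin{equation}\label{eq:m}
B_m(f)\le s_m\le8\rho_\lambda(f).
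\end{equation}

\begin{definition}
For a given kernel or system and a given point $t$, a weight is \emph{attainable with interaction} if there is $A<\infty$ such that, for every $n$ and $\alpha\in(0,1]$, some sequential mechanism and some estimator satisfy \eqref{eq:OI}. It is \emph{attainable without interaction} if the mechanisms can be chosen non-interactive.
\end{definition}

\paragraph{Related literature.}
The logarithmic cost of pointwise adaptation goes back to Lepski \cite{Lep} and Brown and Low \cite{BL}. Non-private penalties of order $\log(1/h)$ appear in \cite{LS}. The private adaptive procedures of \cite{BDKS,Kroll,SJ,RSS} divide the privacy budget among resolution levels. This division causes the factor $|\mathcal H|^2$ in \eqref{eq:SJ}, which leads to $\log^3n$ on a dyadic grid. Corollaries 3.5 and 4.6 of \cite{SJ} state rates with a single logarithm, but they use grids of size $n$ and do not follow from \eqref{eq:SJ}. We shall see that these rates are attainable for the usual kernels and that, without interaction, they fail for some bases.

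The closest result is due to Cai, Chakraborty and Vuursteen \cite{CCV}. With a mechanism designed for wavelets, they attain the pointwise rate $(\log n/N)^{\beta/(\beta+1)}$ over Besov balls of effective smoothness $\beta>1/2$, and they show that it is the optimal adaptive rate. That rate is therefore not new here. Their results concern one scale of classes, whereas ours concern oracle inequalities for general kernels, bases and penalties.

For a single convex class, Rohde and Steinberger \cite{RS} describe private rates for linear functionals by a total variation modulus. In Gaussian white noise, Cai and Low \cite{CL} describe adaptation by moduli between classes. Theorem \ref{thm:main} is a private counterpart of the latter theory, in which the metric also has to be chosen. The role of Hilbert space factorisations in non-interactive privacy is known from Edmonds, Nikolov and Ullman \cite{ENU}. Our way of combining pairwise affine estimators modifies that of Juditsky and Nemirovski \cite{JN}. Lemmas \ref{lem:release} and \ref{lem:KL} are variants of the half-space mechanism and the information bounds of Duchi, Jordan and Wainwright \cite{DJW}. The sequential mechanism in Section \ref{sec:pde} borrows the idea of scanning with one sequential test after another from quickest search \cite{LPXG,MTN}.

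\section{Privatised adaptation to a general benchmark}\label{sec:general}

Let $\mathcal P$ be a non-empty convex set of densities. A \emph{benchmark} is a function $\rho:\mathcal P\to(0,\infty)$ with $\inf\rho>0$ whose sublevel sets $\{\rho\le r\}$ are convex. Every $\rho_\lambda$ is a benchmark on $\{\rho_\lambda<\infty\}$. Indeed, for $r\ge s_1$ we have $\{\rho_\lambda\le r\}=\{B_j\le r\}$, where $j$ is the largest index with $s_j\le r$. The best constant in the non-interactive oracle inequality for $\rho$ is
\[
A^*(\rho)=\inf_{Q\text{ non-interactive}}\ \inf_T\ \sup_{f\in\mathcal P}\frac{\mathcal R(T,f)}{\rho(f)}.
\]
A \emph{feature map} is a measurable map $\Phi$ from $\mathcal X$ to the unit ball of $\ell^2$. For integrable $\mu$ we write $\Phi\mu=\int\Phi(x)\mu(x)\,dx$. Put $w(f,f')=1+\log_2(\rho(f')/\rho(f))$ and
\[
\Gamma(\rho)=\inf_\Phi\ \sup_{\substack{f,f'\in\mathcal P\\ \rho(f)\le\rho(f')}}\
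\frac{|f(t)-f'(t)|}{\rho(f')\big(1+\sqrt{N/w(f,f')}\,\|\Phi(f-f')\|\big)}.
\]

\begin{theorem}[Best constant in an oracle inequality]\label{thm:main}
For all $n\ge1$, all $\alpha\in(0,1]$ and every benchmark $\rho$,
\[
\Gamma(\rho)/24\le A^*(\rho)\le100\,\Gamma(\rho).
\]
\end{theorem}

The proof uses only that $f\mapsto f(t)$ is affine, so it applies to any affine functional. We first record a case in which the formula shows that adaptation needs no logarithm, as is known for monotone functions in white noise \cite{CL}.

\begin{corollary}[Monotone densities]
Let $\mathcal P$ consist of the densities on $\R$ that are non-increasing on $[t-\frac12,t+\frac12]$, and let
\[
\rho(f)=\min_{j\ge1}\max\big\{f(t-2^{-j})-f(t+2^{-j}),\,2^j/\sqrt N\big\}.
\]
Then $A^*(\rho)\le200$.
\end{corollary}

\begin{proof}
The function $\rho$ is a benchmark for the same reason as $\rho_\lambda$. Let $\Phi$ list the indicators of the disjoint intervals $t\pm(2^{-j-1},2^{-j}]$, $j\ge1$. Let $\rho(f)\le\rho(f')$, and let $j$ attain the minimum in $\rho(f)$. Put $\Delta=|f(t)-f'(t)|$. If $f'(t)\ge f(t)$, then $f'-f\ge\Delta-\rho(f)$ on the left interval of level $j$. Otherwise $f-f'\ge\Delta-\rho(f)$ on the right one. Hence
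\[
\Delta\le\rho(f)+2^{j+1}\|\Phi(f-f')\|\le\rho(f)\big(1+2\sqrt N\|\Phi(f-f')\|\big).
\]
Since $1+\log_2x\le x^2$ for $x\ge1$, we have $\rho(f)\le\rho(f')/\sqrt{w(f,f')}$. Thus $\Gamma(\rho)\le2$.
\end{proof}

\subsection{Upper bound}

Call $U$ \emph{$v$-sub-Gaussian} if $\E e^{s(U-\E U)}\le e^{s^2v/2}$ for all real $s$. Put $w_{ij}=1+|i-j|$.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Take $\gamma>\Gamma(\rho)$ and a feature map $\Phi$ for which the supremum in the definition of $\Gamma(\rho)$ is at most $\gamma$. For $j\ge1$ let $\rho_j=2^j\inf\rho$ and $\mathcal F_j=\{\rho\le\rho_j\}$, a non-empty convex set. The function $b/\sqrt{1+\log_2(b/a)}$ increases in both variables on $0<a\le b$. Therefore
\[
f(t)-f'(t)-\gamma\rho_{i\vee j}\sqrt{N/w_{ij}}\,\|\Phi(f-f')\|\le\gamma\rho_{i\vee j}
\qquad(f\in\mathcal F_i,\ f'\in\mathcal F_j).
\]
The left side is the minimum of $f(t)-f'(t)-\langle a,\Phi(f-f')\rangle$ over the weakly compact ball $\|a\|\le\gamma\rho_{i\vee j}\sqrt{N/w_{ij}}$. By Theorem \ref{thm:minimax}, this ball contains a point $a_{ij}$ with
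\[
f(t)-\langle a_{ij},\Phi f\rangle\le f'(t)-\langle a_{ij},\Phi f'\rangle+\gamma\rho_{i\vee j}
\qquad(f\in\mathcal F_i,\ f'\in\mathcal F_j).
\]
Let $c_{ij}$ be the supremum of the left side over $\mathcal F_i$. Use the mechanism of Lemma \ref{lem:release} and set $T_{ij}=c_{ij}+S(a_{ij})$. Then
\[
\E_fT_{ij}\ge f(t)\quad(f\in\mathcal F_i),\qquad \E_fT_{ij}\le f(t)+\gamma\rho_{i\vee j}\quad(f\in\mathcal F_j).
\]
Moreover $T_{ij}$ is $r_{i\vee j}^2/w_{ij}$-sub-Gaussian for $r_j=\sqrt{30}\,\gamma\rho_j$. Given $f$, let $m$ be the smallest index with $f\in\mathcal F_m$, so that $\rho_m\le2\rho(f)$. Lemma \ref{lem:key} gives $\mathcal R(T,f)\le18\sqrt{30}\,\gamma\rho(f)\le100\gamma\rho(f)$.
\end{proof}

\begin{lemma}[Releasing a feature map]\label{lem:release}
For every feature map $\Phi$ there are a non-interactive mechanism and statistics $S(a)$, $a\in\ell^2$, such that under every $\P_f$ the variable $S(a)$ has mean $\langle a,\Phi f\rangle$ and is $30\|a\|^2/N$-sub-Gaussian.
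\end{lemma}

\begin{proof}
By adding one coordinate to $\Phi$, and a zero coordinate to $a$, we may assume $\|\Phi(x)\|=1$. Holder $i$ draws a sequence $\xi_i$ of independent standard normal variables and a sign $Y_i$ with conditional mean $\tau\,\mathrm{sign}\langle\xi_i,\Phi(X_i)\rangle$. The series converges almost surely. The view $Z_i=(\xi_i,Y_i)$ is $\alpha$-private, because $\xi_i$ is independent of $X_i$ and $Y_i$ is a randomised response given $\xi_i$. Let
\[
U_i=Y_i\langle\xi_i,a\rangle,\qquad S(a)=\frac{\sqrt{\pi/2}}{n\tau}\sum_{i=1}^nU_i.
\]
For a unit vector $u$ we have $\E[\langle\xi_1,a\rangle\,\mathrm{sign}\langle\xi_1,u\rangle]=\sqrt{2/\pi}\langle a,u\rangle$, which gives the mean. Let $U_1'$ be an independent copy of $U_1$. By Jensen's inequality and $|U_1|=|\langle\xi_1,a\rangle|$,
\[
\E e^{s(U_1-\E U_1)}\le\E\cosh(s(U_1-U_1'))\le\E\cosh(2sU_1)=e^{2s^2\|a\|^2}.
\]
So $S(a)$ is $2\pi\|a\|^2/(n\tau^2)$-sub-Gaussian, and $2\pi/0.46^2\le30$.
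\end{proof}

\begin{lemma}[Key argument]\label{lem:key}
Let $0<r_j\le r_{j+1}\le8r_j$, let $T_{ij}$ be $r_{i\vee j}^2/w_{ij}$-sub-Gaussian for $i,j\ge1$, and set
\[
T=\inf_{j\ge1}\sup_{i\ge1}\{T_{ij}+4r_j-4r_i\}.
\]
Suppose that $\theta\in\R$ and $m\ge1$ satisfy $\E T_{mj}\ge\theta-r_{m\vee j}$ and $\E T_{im}\le\theta+r_{i\vee m}$ for all $i,j$. Then $(\E|T-\theta|^2)^{1/2}\le9r_m$.
\end{lemma}

\begin{proof}
Write $\varepsilon_{ij}=T_{ij}-\E T_{ij}$ and note that $r_i\ge r_{i\vee m}-r_m$. Choosing $j=m$ for an upper bound and $i=m$ for a lower bound gives
\[
T-\theta\le8r_m+\sup_i(\varepsilon_{im}-3r_{i\vee m}),\qquad
\theta-T\le8r_m+\sup_j(-\varepsilon_{mj}-3r_{m\vee j}).
\]
Hence $|T-\theta|\le8r_m+D$, where
\[
D^2=\sum_i(\varepsilon_{im}-3r_{i\vee m})_+^2+\sum_j(-\varepsilon_{mj}-3r_{m\vee j})_+^2.
\]
A centred $v$-sub-Gaussian variable $\varepsilon$ satisfies, for $u\ge0$,
\[
\E(\varepsilon-u)_+^2\le\int_0^\infty2xe^{-(u+x)^2/(2v)}dx\le2ve^{-u^2/(2v)}.
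\]
Each value $w$ of $w_{im}$ occurs for at most two indices $i$, and for these $r_{i\vee m}^2\le64^{w-1}r_m^2$. Therefore
\[
\E D^2\le8r_m^2\sum_{w\ge1}64^{w-1}e^{-9w/2}=\frac{8r_m^2}{e^{9/2}-64}\le r_m^2.\qedhere
\]
\end{proof}

For $\rho_\lambda$ the minimax step can often be replaced by an explicit choice.

\begin{proposition}[Explicit procedure]\label{prop:explicit}
Let $\lambda$ be a weight and $c>0$. Suppose that measurable functions $\psi_j$ satisfy
\[
\Big|\int\psi_jf-f(t)\Big|\le cB_j(f)\quad\text{for all }j,f,\qquad
\sup_x\sum_{j\ge1}\frac{j\,\psi_j(x)^2}{4^j\lambda_j}\le c^2.
\]
Then \eqref{eq:OI} holds with $A=400c$ for a non-interactive mechanism.
\end{proposition}

\begin{proof}
Release the feature map $\Phi=(c^{-1}2^{-j}\sqrt{j/\lambda_j}\,\psi_j)_{j\ge1}$ by Lemma \ref{lem:release}. Let $a_j$ be $c2^j\sqrt{\lambda_j/j}$ times the $j$-th unit vector, and let $r_j=\sqrt{30}\,cs_j$. Then $S(a_j)$ has mean $\int\psi_jf$ and is $r_j^2/j$-sub-Gaussian. Since $i\vee j\ge w_{ij}$, Lemma \ref{lem:key} applies to $T_{ij}=S(a_{i\vee j})$ with $\theta=f(t)$ and $m=m(f)$. By \eqref{eq:m} the error is at most $72\sqrt{30}\,c\rho_\lambda(f)\le400c\rho_\lambda(f)$.
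\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Suppose that $\mathcal R(T,\cdot)\le A\rho$ on $\mathcal P$ for some $A>0$ and a non-interactive mechanism. Let $\Phi$ be the feature map that Lemma \ref{lem:KL} attaches to this mechanism. Take $\rho(f)\le\rho(f')$ and put $\Delta=|f(t)-f'(t)|$. If $\Delta\le8A\rho(f')$, the ratio defining $\Gamma(\rho)$ is at most $8A$.

Otherwise let $u=8A\rho(f')/\Delta<1$ and $f''=f+u(f'-f)$. By convexity of the sublevel sets, $\rho(f'')\le\rho(f')$. Lemma \ref{lem:two} with $a=A\rho(f)$ and $b=A\rho(f')$ gives
\[
w(f,f')\le\KL(\P_{f''},\P_f)\le9Nu^2\|\Phi(f-f')\|^2.
\]
This says that $\Delta\le24A\rho(f')\sqrt{N/w(f,f')}\,\|\Phi(f-f')\|$. Hence $\Gamma(\rho)\le24A$.
\end{proof}

\section{Privatised kernel density estimation}\label{sec:kde}

\subsection{Upper bound for KDE}

\begin{assumption}\label{ass:K}
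$K=K_1+K_2$, where $K_1$ has finite total variation $v_1$ on $\R$ and $v_2=(\int K_2(x)^2|x|^{-1}dx)^{1/2}$ is finite.
\end{assumption}

As $K$ is square-integrable, this only restricts its behaviour at the origin. It holds if $K$ has bounded variation near $0$, or if $|K(x)-K(0)|=O(|x|^s)$ as $x\to0$ for some $s>0$. Piecewise polynomial, Gaussian and sinc kernels are all covered.

\begin{theorem}[Oracle inequality]\label{thm:kde}
Under Assumption \ref{ass:K}, for all $n\ge1$ and $\alpha\in(0,1]$ there are a non-interactive mechanism and an estimator $T$ such that \eqref{eq:new} holds for every density $f$. The constant $C$ depends only on $v_1$ and $v_2$.
\end{theorem}

The choices $h=(\log N/N)^{1/(2\beta+2)}$, $h=(L\log N)^{-1/r}$ and $h=h_0$ give the following rates.

\begin{corollary}
Let $N\ge3$, $L\ge1$, $\beta,r>0$ and $h_0\in(0,1]$. Up to constants that depend only on $K$ and on $L,\beta,r,h_0$, the same estimator has mean squared error at most
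\[
\begin{cases}
(\log N/N)^{\beta/(\beta+1)}&\text{if }\bias(h)\le Lh^\beta\text{ on }(0,1],\\
(\log N)^{2/r}(\log\log N)/N&\text{if }\bias(h)\le L\exp(-h^{-r}/L)\text{ on }(0,1],\\
1/N&\text{if }\bias(h_0)=0.
\end{cases}
\]
\end{corollary}

When $K(0)\ne0$, an observation close to $t$ contributes to every $G_j$, and releasing them all would use the privacy budget many times. We release instead combinations of kernels that vanish at $t$.

\begin{proof}[Proof of Theorem \ref{thm:kde}]
Let $\bar K(y)=\int_0^12^uK(2^uy)\,du$, and define $\bar K_1,\bar K_2$ in the same way. With $y=x-t$ set
\[
\bar G_j(x)=\int_0^1g_{2^{-j-u}}(x)\,du=2^j\bar K(2^jy),\qquad\psi_j=2\bar G_j-\bar G_{j+1}.
\]
The function $\bar G_j$ is an average of kernels with bandwidth at most $2^{-j}$. Therefore $|\int\psi_jf-f(t)|\le3B_j(f)$. Moreover
\[
2^{-j}\psi_j(x)=2\big(\bar K(2^jy)-\bar K(2^{j+1}y)\big),
\]
which vanishes for $y=0$. For $y\ne0$ the points $2^{j+u}y$ are monotone in $j$, so
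\[
\sum_j|\bar K_1(2^jy)-\bar K_1(2^{j+1}y)|\le2v_1.
\]
By Jensen's inequality,
\[
\sum_j\bar K_2(2^jy)^2\le4\int_\R K_2(2^uy)^2du\le\frac{4v_2^2}{\log2}\le6v_2^2.
\]
Hence $\sum_j4^{-j}\psi_j(x)^2\le(4v_1+10v_2)^2$. Apply Proposition \ref{prop:explicit} with $\lambda_j=j$ and $c=3\vee(4v_1+10v_2)$, and then \eqref{eq:cont}.
\end{proof}

\subsection{Lower bound}

The two-point argument of \cite{Lep,BL} shows that this weight is optimal for each individual integrable kernel.

\begin{theorem}[Lower bound]
Let $K$ be absolutely integrable. If $\lambda$ is attainable with interaction, then $\sup_jj/\lambda_j<\infty$. If $K$ also satisfies Assumption \ref{ass:K}, this condition is thus equivalent to attainability, both with and without interaction.
\end{theorem}

\begin{proof}
Let $A$ be the constant of attainability and $\omega(R)=\int_{|u|>R}|K(u)|\,du$. Choose $R>0$ with $32A\omega(R)\le1$. Fix $j$ and $\alpha$, and put $\delta=8As_j$. Let $f$ equal $\delta$ on $|x-t|\le1/(2\delta)$ and $0$ elsewhere. Let $\mu$ equal $1$ on $|x-t|\le R2^{-j}$, equal $-1$ on $R2^{-j}<|x-t|\le2R2^{-j}$, and vanish elsewhere.

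As $n\to\infty$ we have $\delta\to0$, while $\delta/s_1$ stays constant. So for large $n$ the function $f'=f+\delta\mu$ is a density, and
\[
B_1(f)\le\delta\,\omega(1/(2\delta))\le s_1/2,\qquad B_j(f')\le s_1/2+2\delta\omega(R)\le s_j.
\]
Thus $\rho_\lambda(f)\le s_1$ and $\rho_\lambda(f')\le s_j$. Lemmas \ref{lem:two} and \ref{lem:KL} give
\[
j\le1+\log_2(s_j/s_1)\le9N\delta^2(4R2^{-j})^2=(96AR)^2\lambda_j.
\]
Conversely, the proof of Theorem \ref{thm:kde} shows that the weight $(j)_{j\ge1}$ is attainable without interaction. So is every weight bounded below by a positive multiple of it.
\end{proof}

\section{Privatised projection density estimation}\label{sec:pde}

\subsection{Upper bound for PDE}

\begin{theorem}[Oracle inequalities]\label{thm:pde}
Consider any system satisfying \eqref{eq:basis}, any $n\ge1$ and $\alpha\in(0,1]$, and any weight $\lambda$.
\begin{itemize}
\item[(i)] If $\sum_jj/\lambda_j\le1$, a non-interactive mechanism achieves \eqref{eq:OI} with $A=400\kappa$.
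\item[(ii)] If $\sum_j1/\lambda_j\le1$, a sequential mechanism achieves \eqref{eq:OI} with $A=1400\kappa$.
\item[(iii)] For the Haar basis and the trigonometric basis, a non-interactive mechanism achieves \eqref{eq:OI} with $\lambda_j=j$ and a universal constant $A$.
\end{itemize}
Parts (i) and (ii) also hold for every bounded kernel.
\end{theorem}

Combined with Theorem \ref{thm:pdelow} below, this determines the weights that work for the whole class \eqref{eq:basis}.

\begin{corollary}[Attainable weights]\label{cor:series}
A weight is attainable for all systems satisfying \eqref{eq:basis} with some $\phi_o$, and all $t$,
\begin{itemize}
\item without interaction if and only if $\sum_jj/\lambda_j<\infty$;
\item with interaction if and only if $\sum_j1/\lambda_j<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
For sufficiency apply Theorem \ref{thm:pde} to a large multiple of $\lambda$. For necessity fix $\alpha$ and $J$ in Theorem \ref{thm:pdelow}, and take $n$ so large that $32As_J\le1$.
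\end{proof}

For example, $j\log^2(j+1)$ is always attainable with interaction, whereas $j\log(j+1)$ and the classical weight $j$ are not.

\begin{proof}[Proof of Theorem \ref{thm:pde} (i) and (iii)]
Part (i) is Proposition \ref{prop:explicit} with $\psi_j=G_j$ and $c=\kappa$.

For (iii) take $\psi_j=2G_j-G_{j+1}$. It suffices to bound $\sum_j|2^{-j}G_j(x)-2^{-j-1}G_{j+1}(x)|$ uniformly in $x$. For the Haar basis the functions $2^{-j}G_j$ are indicators of nested intervals, so the sum is at most one. For the trigonometric basis let $d=2^j$, and let $y$ be the distance from $x-t$ to $\mathbb Z$. Then $G_j(x)$ differs by at most $2$ from the Dirichlet kernel $\sum_{|k|<d/2}\cos(2\pi ky)$. Hence
\[
|G_j(x)/d-1|\le\pi dy+3/d,\qquad|G_j(x)/d|\le1/(2dy)+2/d.
\]
Summing geometric series gives $\sum_j|2^{-j}G_j(x)-\one\{2^jy\le1\}|\le2\pi+4$. The indicator changes at most once as $j$ increases, and the claim follows.
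\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pde} (ii)]
\emph{The mechanism.} Since $\lambda$ is non-decreasing, the hypothesis implies $\lambda_j\ge j$. Define batch sizes $b_j=\lfloor n/(8\lambda_j)\rfloor$, and let $J\ge0$ be the number of indices with $b_j\ge1$. By \eqref{eq:G}, the function $u_j=(G_{j+1}-G_j)/(3\kappa2^j)$ takes values in $[-1,1]$.

We examine the levels $j=J,J-1,\dots,1$ in this order. At level $j$ we query successive batches of $b_j$ new holders on $u_j$. After each batch we compute the mean of all answers obtained at this level. If its absolute value is at most $3/\sqrt{b_j}$, we \emph{dismiss} the level and go to the next. The search ends when all levels are dismissed, or when the next batch would bring the number of holders used above $n/2$.

Let $\hat\jmath$ be the smallest dismissed level, and $\hat\jmath=J+1$ if there is none. We query the last $\lceil n/2\rceil$ holders on $G_{\hat\jmath}/(\kappa2^{\hat\jmath})$, and let $T$ be the mean of their answers multiplied by $\kappa2^{\hat\jmath}/\tau$. Unused holders release a constant. Each holder is queried at most once, so the mechanism is $\alpha$-private.

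Fix $f$ with $\rho_\lambda(f)<\infty$, and let $m=m(f)$ and $\theta_j=\int G_jf$. The answers at level $j$ can be realised as the start of an infinite sequence of independent signs with mean
\[
p_j=\tau(\theta_{j+1}-\theta_j)/(3\kappa2^j),
\]
independently over $j$. Let $L_j\in\{1,2,\dots,\infty\}$ be the number of batches of this sequence needed for dismissal. The $L_j$ are independent, and for $k\le J$ we have $\hat\jmath>k$ exactly when $\sum_{j=k}^JL_jb_j>n/2$.

\emph{The search rarely ends above $m$.} For $m\le j\le J$ we have $|\theta_{j+1}-\theta_j|\le2s_m\le2s_j$, so $|p_j|\le\sqrt{\lambda_j/n}\le1/\sqrt{b_j}$. Hoeffding's inequality gives $\P(L_j>l)\le2e^{-2l}$, and hence
\[
\E e^{L_j}\le e+\sum_{l\ge1}2e^{l+1-2l}\le e^2.
\]
Let $m\le k\le J$. For $k\le j\le J$ we have $b_j\le b_k$, so $\E e^{L_jb_j/b_k}\le e^{2b_j/b_k}$ by Jensen's inequality. Since $\sum_jb_j\le n/8$, Markov's inequality yields
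\[
\P(\hat\jmath>k)\le\exp\Big(\frac{n/4-n/2}{b_k}\Big)\le e^{-2\lambda_k}\le e^{-2k}.
\]
For $k>J$ this probability is zero. Therefore $\E4^{\hat\jmath}\le4^m+\sum_{k\ge m}4^{k+1}e^{-2k}\le3\cdot4^m$. Conditioning on the search gives
\begin{equation}\label{eq:var}
\E|T-\theta_{\hat\jmath}|^2\le\frac{2\kappa^2\,\E4^{\hat\jmath}}{n\tau^2}\le36\kappa^2s_m^2.
\end{equation}

\emph{Large increments are rarely dismissed.} For every $j\le J$ we claim that
\[
p_j^2\,\P(L_j<\infty)\le36/b_j.
\]
This is clear if $|p_j|\le6/\sqrt{b_j}$. Otherwise dismissal requires the running mean to deviate from $p_j$ by at least $|p_j|/2$ towards zero. By Hoeffding's inequality this has probability at most $\sum_{l\ge1}e^{-lb_jp_j^2/8}\le8/(b_jp_j^2)$, which proves the claim. Since $\hat\jmath\le j$ implies $L_j<\infty$, and $b_j\ge n/(16\lambda_j)$, we obtain
\begin{equation}\label{eq:inc}
|\theta_{j+1}-\theta_j|\,\P(\hat\jmath\le j)^{1/2}\le\frac{72\kappa2^j}{\tau}\sqrt{\lambda_j/n}\le157\kappa s_j.
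\end{equation}
For $j>J$ we have $8\lambda_j>n$, so $|\theta_{j+1}-\theta_j|\le3\kappa2^j\le9\kappa s_j$. Thus the final bound in \eqref{eq:inc} holds for all $j$.

\emph{Conclusion.} Whatever the value of $\hat\jmath$,
\[
|\theta_{\hat\jmath}-f(t)|\le B_m(f)+\sum_{j<m}|\theta_{j+1}-\theta_j|\,\one\{\hat\jmath\le j\}.
\]
Minkowski's inequality, \eqref{eq:var}, \eqref{eq:inc} and $\sum_{j<m}s_j\le s_m$ give $\mathcal R(T,f)\le164\kappa s_m$. The result follows from \eqref{eq:m}.

The proofs of (i) and (ii) used only \eqref{eq:G} and the monotonicity of $B_j$, so they apply to kernels as well.
\end{proof}

\subsection{Lower bound}

One basis serves for all weights, sample sizes and privacy levels.

\begin{theorem}[Lower bound]\label{thm:pdelow}
Let $t=0$. There is a complete orthonormal basis of $L^2([0,1])$ that satisfies \eqref{eq:basis} with $\phi_o=6$, whose elements are each constant near $0$, and that has the following property. Suppose that a sequential mechanism and an estimator satisfy $\mathcal R(T,f)\le A\rho_\lambda(f)$ for all densities $f\le2$ that are constant near $0$. Then for every $J$ with $32As_J\le1$,
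\[
\sum_{j\le J}\frac1{\lambda_j}\le(48A)^2.
\]
If the mechanism is non-interactive, then $\sum_{j\le J}j/\lambda_j\le(48A)^2$.
\end{theorem}

\begin{proof}
We make all levels carry independent signs on a common interval, so that they compete for the information in each view.

\emph{The basis.} For a half-open interval $I$, let $R_{j,I}$ take the values $1,-1,1,\dots$ on the $2^j$ equal half-open subintervals of $I$, and vanish outside $I$. Let $I_m=[1-2^{-m},1-2^{-m-1})$. For $j\ge1$ define
\[
H_j=2^{j/2}R_{1,[0,2^{-j})},\qquad W_j=2^{j/2}\sum_{m\ge j}R_{j,I_m},\qquad F_j=2R_{j,[1/4,1/2)}.
\]
Together with the constant $1$ these functions are orthonormal. Put
\[
\chi_j=(H_j+W_j)/\sqrt2,\qquad\zeta_k=2^{-k/2}(H_k-W_k),
\]
and let $\mathcal V$ be the orthogonal complement of $\{1,\chi_j,F_j:j\ge1\}$. Then $\zeta_k\in\mathcal V$, $|\zeta_k|\le1$, $\zeta_k=1$ near $0$, and $\|\zeta_k\|_1=\|\zeta_k\|_2^2=2^{1-k}$.

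Let $u$ be the indicator of a dyadic interval whose closure lies in $(0,1)$. It is orthogonal to all but finitely many $\chi_j$ and $F_j$. So its projection $u'$ onto $\mathcal V$ is bounded and constant near $0$. The functions $u'-u'(0)\zeta_k$ lie in $\mathcal V$, are bounded, vanish near $0$, and converge to $u'$ in $L^2$. As $u$ and $k$ vary they therefore span a dense subspace of $\mathcal V$. The Gram--Schmidt process yields an orthonormal basis $(e_m)$ of $\mathcal V$ consisting of bounded functions that vanish near $0$.

Set $\varphi_1=1$, $\varphi_{2^j}=\chi_j$ and $\varphi_{l_m}=e_m$, where $l_1<l_2<\cdots$ are multiples of $3$ with $l_m\ge\sum_{i\le m}\|e_i\|_\infty^2$. Fill the remaining positions with the $F_j$. This is a complete orthonormal basis. In $\sum_{l\le d}\varphi_l^2$, the $\chi_j$ contribute at most $d$, the $e_m$ at most $d$, and the other functions at most $4d$. Only $1$ and the $\chi_j$ are non-zero at $0$, so
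\[
g_d=1+\sum_{j\ge1:\,2^j\le d}2^{(j-1)/2}\chi_j.
\]
In particular the uniform density has zero bias.

\emph{The hypotheses.} For $j\le J<k$ put
\[
\nu_j=R_{j,I_J}/|I_J|,\qquad\mu_{j,k}=2^{1-j}\nu_j+\zeta_k.
\]
The two summands of $\mu_{j,k}$ have disjoint supports, and $\int\nu_j\chi_l=2^{(j-1)/2}\one\{l=j\}$. Therefore
\begin{equation}\label{eq:mu}
\int\mu_{j,k}=0,\quad\mu_{j,k}(0)=1,\quad\int g_d\mu_{j,k}=\one\{d\ge2^j\},\quad|\mu_{j,k}|\le2^{J+2-j}.
\end{equation}
Take $\delta_j=8As_j$. Then $\delta_j2^{J+2-j}\le32As_J\le1$. By \eqref{eq:mu}, $1+\delta_j\mu_{j,k}$ is a density bounded by $2$ and constant near $0$, with $B_j=0$. So its benchmark is at most $s_j$, while that of the uniform density is $s_1$. Both claims now follow from Lemma \ref{lem:budget} with $a=As_1$, because $4^j/\delta_j^2=N/(64A^2\lambda_j)$ and $1+\log_2(s_j/s_1)\ge j$.
\end{proof}

\begin{lemma}[Information shared between levels]\label{lem:budget}
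Let $\mathcal J\subseteq\{1,\dots,J\}$, $a>0$, and $8a\le\delta_j\le2^{j-J-2}$ for $j\in\mathcal J$. Suppose that $\mathcal R(T,1)\le a$ and $\mathcal R(T,1+\delta_j\mu_{j,k})\le\delta_j/8$ for all $j\in\mathcal J$ and $k>J$. Then
\[
\sum_{j\in\mathcal J}\frac{4^jw_j}{\delta_j^2}\le36N,
\]
where $w_j=1$ for a sequential mechanism and $w_j=1+\log_2(\delta_j/(8a))$ for a non-interactive one.
\end{lemma}

\begin{proof}
The functions $R_{j,I_J}$ are orthonormal for the uniform law on $I_J$. Bessel's inequality, applied to each coordinate, shows that
\begin{equation}\label{eq:bessel}
\sum_j\|\Phi\nu_j\|^2\le1\qquad\text{for every feature map }\Phi.
\end{equation}
Also $\|\Phi\zeta_k\|\le2^{1-k}$ for every feature map. In the non-interactive case apply Lemmas \ref{lem:two} and \ref{lem:KL} to $\KL(\P_{1+\delta_j\mu_{j,k}},\P_1)$ and let $k\to\infty$. This gives
\[
w_j\le9N\delta_j^24^{1-j}\|\Phi\nu_j\|^2.
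\]
In the sequential case apply them to $\KL(\P_1,\P_{1+\delta_j\mu_{j,k}})$, which gives
\[
1\le9\alpha^2\delta_j^24^{1-j}\sum_{i=1}^n\E_1\|\Phi_{i,Z_{<i}}\nu_j\|^2.
\]
Here the expectation is taken under the uniform density for every $j$. In both cases multiply by $4^j/\delta_j^2$, sum over $j$ and use \eqref{eq:bessel}.
\end{proof}

\subsection{Adaptive rates for privatised PDE}

As in \cite[Corollary 4.3]{SJ}, we define smoothness through the bias. Let $\mathcal E_\beta$ be the set of densities $f\le2$ with $\bias(d)\le d^{-\beta}$ for all $d$. Put $q=1$ for sequential mechanisms and $q=2$ for non-interactive ones.

\begin{corollary}\label{cor:rates}
For every system satisfying \eqref{eq:basis} and every $N\ge3$, there are a mechanism and an estimator such that
\begin{equation}\label{eq:rate}
\sup_{f\in\mathcal E_\beta}\E_f|T-f(t)|^2\le C^2(\Lambda/N)^{\beta/(\beta+1)}
\end{equation}
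for all $\beta>0$, with $\Lambda=\log^qN$ and $C$ depending only on $\phi_o$.

Conversely, take the basis of Theorem \ref{thm:pdelow}, $C\ge1$ and $0<\beta_1<\beta_2$. There are $c,N_0>0$, depending only on $C,\beta_1,\beta_2$, with the following property. If $N\ge N_0$ and \eqref{eq:rate} holds with some $\Lambda\ge1$ for all $\beta\in[\beta_1,\beta_2]$, then $\Lambda\ge c\log^qN$.
\end{corollary}

\begin{proof}
Let $M=\log_2N$ and $\lambda_j=(M+j)^{q+1}/M$. This is a weight with $\sum_jj^{q-1}/\lambda_j\le1$. Theorem \ref{thm:pde} and \eqref{eq:cont} with $d=\lceil(N/\Lambda)^{1/(2\beta+2)}\rceil$ give \eqref{eq:rate}, since $\log_2(2d)\le3M$.

For the converse we may assume $\Lambda\le\log^2N$. Put $D=(8C)^{(\beta_1+1)/\beta_1}$ and $\varepsilon=D\sqrt{\Lambda/N}$. Then $\log(1/\varepsilon)\asymp\log N$ for large $N$, and
\[
\mathcal R(T,f)\le\varepsilon^{\beta/(\beta+1)}/8\qquad(f\in\mathcal E_\beta,\ \beta_1\le\beta\le\beta_2).
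\]
Define $\beta(j)$ by $2^{-j(\beta(j)+1)}=\varepsilon$. Let $\mathcal J$ be the set of $j$ with $\beta_1\le\beta(j)\le(\beta_1+\beta_2)/2$, and let $J=\max\mathcal J$. Then $|\mathcal J|\gtrsim\log N$. Set
\[
\delta_j=2^j\varepsilon=2^{-j\beta(j)}=\varepsilon^{\beta(j)/(\beta(j)+1)},\qquad a=\varepsilon^{\beta_2/(\beta_2+1)}/8.
\]
For large $N$ and $j\in\mathcal J$ we have $\delta_j2^{J+2-j}=4\delta_J\le1$ and $\log_2(\delta_j/(8a))\gtrsim\log N$. The uniform density lies in $\mathcal E_{\beta_2}$. By \eqref{eq:mu}, the density $1+\delta_j\mu_{j,k}$ has $\bias(d)=\delta_j\one\{d<2^j\}$, so it lies in $\mathcal E_{\beta(j)}$. Lemma \ref{lem:budget} yields
\[
\log^qN\lesssim\sum_{j\in\mathcal J}w_j\le36N\varepsilon^2=36D^2\Lambda.\qedhere
\]
\end{proof}

\begin{remark}
For this basis and fixed $\alpha$, no non-interactive mechanism attains the single-logarithm rate stated in \cite[Corollary 4.6]{SJ}. A sequential mechanism attains it for every basis. We leave open whether Assumption \ref{ass:K} can be dropped from Theorem \ref{thm:kde}, and whether Theorem \ref{thm:main} has a counterpart for sequential mechanisms.
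\end{remark}

\section{Appendix}

\begin{theorem}[Minimax theorem, Kneser \cite{Kneser}]\label{thm:minimax}
Let $\mathcal A$ be a non-empty compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be a non-empty convex subset of a vector space. If $F:\mathcal A\times\mathcal B\to\R$ is affine in each argument and continuous in the first, then $\min_a\sup_bF(a,b)=\sup_b\min_aF(a,b)$.
\end{theorem}

\begin{lemma}[Two hypotheses]\label{lem:two}
Let $0<a\le b$. If $\mathcal R(T,f)\le a$, $\mathcal R(T,f')\le b$ and $|f(t)-f'(t)|\ge8b$, then
\[
\KL(\P_{f'},\P_f)\ge1+\log_2(b/a),\qquad\KL(\P_f,\P_{f'})\ge1.
\]
\end{lemma}

\begin{proof}
Let $E=\{|T-f(t)|\ge4b\}$. Markov's inequality gives $\P_f(E)\le a^2/(16b^2)$ and $\P_{f'}(E)\ge15/16$. By the data processing inequality,
\[
\KL(\P_{f'},\P_f)\ge\P_{f'}(E)\log\frac1{\P_f(E)}-\log2\ge\Big(\frac{11}4+\frac{15}8\log_2\frac ba\Big)\log2\ge1+\log_2\frac ba.
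\]
For the second claim replace $a$ by $b$ and exchange $f$ and $f'$.
\end{proof}

\begin{lemma}[Information in private views]\label{lem:KL}
For every sequential mechanism there are feature maps $\Phi_{i,z}$ such that, for all densities $f,f'$,
\[
\KL(\P_f,\P_{f'})\le9\alpha^2\sum_{i=1}^n\E_f\|\Phi_{i,Z_{<i}}(f-f')\|^2\le9N\|f-f'\|_1^2.
\]
For a non-interactive mechanism there is one feature map $\Phi$ with $\KL(\P_f,\P_{f'})\le9N\|\Phi(f-f')\|^2$ for all $f,f'$.
\end{lemma}

\begin{proof}
Fix $x_0\in\mathcal X$. For an index $i$ and a past $z$, let $\Pi=Q_i(\cdot\mid x_0,z)$. The laws $Q_i(\cdot\mid x,z)$ have jointly measurable $\Pi$-densities $p(\cdot\mid x)$ with values in $[e^{-\alpha},e^\alpha]$. So
\[
\Phi_{i,z}(x)=\frac{p(\cdot\mid x)-1}{e^\alpha-1}
\]
lies in the unit ball of the separable space $L^2(\Pi)$, which we embed isometrically in $\ell^2$. Since $X_i$ is independent of the past, the conditional density of $Z_i$ under $\P_f$ is $p_f=\int p(\cdot\mid x)f(x)\,dx\ge e^{-\alpha}$. The conditional Kullback--Leibler divergence is at most
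\[
\int\frac{(p_f-p_{f'})^2}{p_{f'}}\,d\Pi\le e^\alpha(e^\alpha-1)^2\|\Phi_{i,z}(f-f')\|^2,
\]
and $e^\alpha(e^\alpha-1)^2\le e(e-1)^2\alpha^2\le9\alpha^2$. The chain rule and $\|\Phi_{i,z}\mu\|\le\|\mu\|_1$ give the first claim. In the non-interactive case the maps do not depend on $z$, and we take $\Phi=n^{-1/2}(\Phi_1,\dots,\Phi_n)$.
\end{proof}

\end{document}
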